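# MINIMAX ALMOST COMPLETE RATES FOR THE FUNCTIONAL CONDITIONAL HAZARD WITH AN UNKNOWN SINGLE INDEX AND RESPONSES MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We estimate the conditional hazard of a scalar response, missing at random, at a fixed value of a Hilbert-valued covariate. Our estimator satisfies the almost complete bound of the kNN local linear method under the conditions which that method needs. It also attains a second, explicit rate when the conditional law depends on an unknown index through a link of known smoothness $s\ge2$, the covariate has independent scores with regular densities, and the response probability is bounded below near the target. For polynomially decreasing eigenvalues this rate is minimax at every target curve, logarithmic factors included. For Brownian covariates and $s=2$ it equals $(\log n/n)^{1/4}$ at almost every path, where the kNN bound is at best $1/\log n$.*

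**Keywords:** *hazard function; almost complete convergence (a.co.); functional single index; missing data; minimax rate.*

## 1. INTRODUCTION

Let $h(a,b)$ be the hazard at $b$ of a real response $B$, given that a random curve $A$ equals $a$. Attouch and Belabed [1] estimated it by $k$ nearest neighbours (kNN). Bouabça, Bouabsa and Bellatrach [2] allowed responses to be missing at random (MAR). They used a local linear fit on $J$ basis functions, with $k$ neighbours of $a$ and $\ell$ neighbours of $b$. Their main theorem, read as explained in Section 2.3, gives the almost complete rate

$$J^{-v}+\Big(\frac{\ell}{n}\Big)^2+\varphi_a^{-1}\Big(\frac kn\Big)^2+\sqrt{\frac{n\log n}{k\ell}},\qquad \varphi_a(t)=\mathbb P(\|A-a\|\le t).\tag{1}$$

For infinite-dimensional Gaussian curves, the third term decreases more slowly than any power of $n$. The same small ball effect appears in the local linear theory of Ferraty and Nagy [3], and Mas [4] showed that it cannot be avoided in unstructured regression. Jirak et al. [5] obtain polynomial rates by assuming supersmoothness.

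Another remedy is the single-index model of Ferraty, Peuch and Vieu [6], in which $B$ depends on $A$ only through $\langle\theta,A\rangle$. This structure is named in the title of [2], but is not used in its estimator or its theorem. Hazard estimators for this model are studied in [7] and, with MAR responses, in [8]. To our knowledge, such results do not quantify the cost of finding $\theta$.

More is known in regression. With $\theta$ unknown, Chen, Hall and Müller [9] proved a polynomial rate for the average prediction error and left optimality aside. Balasubramanian et al. [10] estimated the direction of $\theta$ for Gaussian curves when the link has a nonzero mean derivative. In finite dimension, an unknown index costs a logarithmic factor in pointwise risk; see Lepski and Serdyukova [11] and Serdyukova [12].

We construct one estimator that retains the bound (1) and exploits a single-index structure when there is one. The index ranges over an infinite-dimensional set, and the link need not be monotone or have a nonzero slope. For covariates with independent regular scores and polynomially decreasing eigenvalues, we determine the minimax almost complete rate at every curve $a$. It depends on the regularity of $a$, and the unknown index always costs a power of $n$. We know of no earlier matching pointwise bounds in this model.

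Section 2 defines the model and the estimator. Section 3 contains the results, their proofs and a discussion. Section 4 treats Brownian curves, and Section 5 concludes.

## 2. MODEL, NOTATION AND HYPOTHESES

### 2.1. MODEL AND ESTIMATOR

Let $(A_i,B_i,\omega_i)_{i\le n}$ be independent copies of $(A,B,\omega)\in\mathcal F\times\mathbb R\times\{0,1\}$, where $\mathcal F$ is a separable Hilbert space. The response $B_i$ is observed only when $\omega_i=1$, and $\mathbb P(\omega=1\mid A,B)=\varrho(A)$. Write $f(x,y)$ and $F(x,y)$ for the conditional density and distribution function, so that $h=f/(1-F)$.

Fix $a$, $b$, a unit vector $\nu$ and numbers $s\ge2$, $L\ge2$. Let $\mathcal N_a$ be the closed unit ball around $a$, and put $\bar\omega=\omega\mathbf 1\{A\in\mathcal N_a\}$ and $s_0=\lceil s\rceil-1$. A function of one variable is *$(s,L)$-smooth* if its derivatives of orders $0,\dots,s_0$ are bounded by $L$ and the last is $(s-s_0)$-Hölder with constant $L$.

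**The unstructured class $\mathcal P_0$** consists of the conditional densities with these properties:

- $f$ is continuous on $\mathcal N_a\times[b-1,b+1]$ and $(2,L)$-smooth in $y$ there;
- $F(\cdot,b)$ is continuous on $\mathcal N_a$, and $1-F(a,b)\ge1/L$;
- for $\mu=f(\cdot,b)$ and for $\mu=1-F(\cdot,b)$, there is $\dot\mu\in\mathcal F$ with $\|\dot\mu\|\le L$ and
$$|\mu(x)-\mu(a)-\langle\dot\mu,x-a\rangle|\le L\|x-a\|^2,\qquad x\in\mathcal N_a.$$

**The single-index class $\mathcal P_1$** consists of the $f\in\mathcal P_0$ such that, for $x\in\mathcal N_a$ and $|y-b|\le1$,

$$f(x,y)=g(\langle\theta,x-a\rangle,y),\qquad 1-F(x,b)=\tilde g(\langle\theta,x-a\rangle).$$

Here $\theta\in\Theta=\{\theta:\langle\theta,\nu\rangle=1,\ \|\theta\|\le L\}$. The functions $\tilde g$ and $g(\cdot,y)$ are $(s,L)$-smooth on $\mathbb R$, and each $g(t,\cdot)$ is $(s,L)$-smooth on $[b-1,b+1]$. Every member of $\mathcal P_1$ comes with a choice of $(\theta,g,\tilde g)$.

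Let $K$ be a $C^1$ kernel supported in $[-1/4,1/4]$, with integral one and vanishing moments of orders $1,\dots,s_0$. Put $K_r=K(\cdot/r)/r$ for $0<r\le1$. The construction below is run twice, with

$$Y_r=K_r(B-b),\ \ \mu_0=f(\cdot,b),\qquad\text{and with}\qquad Y_r=\mathbf 1\{B>b\},\ \ \mu_0=1-F(\cdot,b).$$

Let $\mu_r(x)=\mathbb E_f[Y_r\mid A=x]$. For $f\in\mathcal P_1$ and $0\le r\le1$ we have $\mu_r(x)=g_r(\langle\theta,x-a\rangle)$ on $\mathcal N_a$, where $g_r$ is $(s,C)$-smooth and $|g_r-g_0|\le Cr^s$. A star marks objects attached to a second density $f^*$.

**Refining a set of candidates.** A *contrast* on a block $I$ of observations is a triple $(w,r,q)$ with $w\in\mathbb Q^I$, rational $r\in(0,1]$ and a positive integer $q$. Its observed value, predicted value and tolerance are

$$T=\sum_{i\in I}w_i\bar\omega_iY_{r,i},\qquad T(f)=\sum_{i\in I}w_i\bar\omega_i\mu_r(A_i),$$

$$\mathrm{tol}=2\|K\|_\infty\Big(|w|_2\sqrt{Lq/r}+|w|_\infty\, q/r\Big)+1/n.$$

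A *plan* is a finite set of contrasts with $\sum e^{-q}\le n^{-3}$. It *confuses* $f$ and $f^*$ if $|T(f)-T(f^*)|<2\,\mathrm{tol}$ for each of its contrasts. Given a set $\mathcal C$ of densities and a loss on pairs, the *value* of a plan is the supremum of the loss over confused pairs in $\mathcal C$.

To *refine* $\mathcal C$, take the first plan, in a fixed enumeration, whose value is within $1/n$ of the infimum. Then keep those $f\in\mathcal C$ for which $|T-T(f)|<\mathrm{tol}$ for all its contrasts. The choice of plan does not use the responses in $I$.

**Two losses.** The first is $\Delta(f,f^*)=|\mu_0(a)-\mu_0^*(a)|$. For the second, split the sample into halves $I_1,I_2$ and set

$$\mathrm{var}_n(u)=\min_{c\in\mathbb R}\frac1{|I_1|}\sum_{i\in I_1}\bar\omega_i(\langle u,A_i-a\rangle-c)^2,\qquad \hat\tau^2=\sqrt{\frac{\log n}n}+\min_{|t|\le3}\mathrm{var}_n(\theta-t\theta^*),$$

$$\Lambda_f(\tau)=\inf_{c\in\mathbb R}\ \sup_{|t|\le1/8}\frac{|g_0(t)-g_0(0)-ct|}{1+|t/\tau|^s},\qquad \Lambda_f(0)=0.$$

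The second loss is $\mathcal L(f,f^*)=\Lambda_f(\hat\tau)$. It is small when the link is nearly affine on the scale at which the two indices differ. Note that

$$\Lambda_f(\tau)\le C\tau^2,\qquad \Lambda_f(\tau)\le\Lambda_f(t\tau)\le t^s\Lambda_f(\tau)\quad(t\ge1).\tag{2}$$

**The estimator.** Carry out three refinements:

1. Refine $\mathcal P_0$ on the whole sample with loss $\Delta$, obtaining $\mathcal C_0$.
2. Refine $\mathcal P_1$ on $I_1$ with loss $\mathcal L$, obtaining $\mathcal C_1$.
3. Refine $\mathcal C_1$ on $I_2$ with loss $\Delta$, obtaining $\mathcal C_2$.

Let $\hat\mu$ be the point of $[\inf_{\mathcal C_0}\mu_0(a),\sup_{\mathcal C_0}\mu_0(a)]$ nearest to $\sup_{\mathcal C_2}\mu_0(a)$. Extrema over an empty set of densities are read as zero. The two runs give estimates $\hat f$ of $f(a,b)$ and $\hat S$ of $1-F(a,b)$, and we put

$$\hat h(a,b)=\hat f/\max(\hat S,1/L).$$

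There are countably many plans, and the suprema involved are lower semicontinuous in the covariates and observed contrasts. Hence $\hat h$ is measurable.

### 2.2. ASSUMPTIONS

**(H1)** $f\in\mathcal P_0$.

**(H2)** $f\in\mathcal P_1$.

**(H3)** $\varrho\ge\varrho_0>0$ on $\mathcal N_a$.

**(H4)** $A=m+\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j$, where $(e_j)$ is an orthonormal basis and $\lambda_1\ge\lambda_2\ge\dots>0$ are summable. The scores $\xi_j$ are independent and centred, with variance one and positive absolutely continuous densities $p_j$. Moreover,
$$\sup_j\mathbb E|\xi_j|^s<\infty,\qquad \mathcal I:=\sup_j\int (p_j')^2/p_j<\infty.$$

**(H5)** $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$.

Under (H4), let $\Gamma$ be the covariance operator. In the basis $(e_j)$, put $|u|_\Gamma^2=\sum\lambda_ju_j^2$ and $|z|_H^2=\sum z_j^2/\lambda_j$. Define

$$D(\delta)=\sum_j\log(1+\lambda_j/\delta^2),\qquad R(c)=\inf\{|z|_H:\|a-m-z\|\le c\}.$$

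Thus $D$ measures the size of the set of indices, and $R$ the roughness of $a$. Let $\delta_n$ be the smallest dyadic number $\delta=2^{-i}$ satisfying both

$$D(\delta)+\log n\le n\delta^{2s+2},\tag{3}$$

$$R(\delta^s/r^{s-1})^2\log n\le n\delta^{2s}r^2\quad\text{for all }r\in[\delta,1].\tag{4}$$

Our rate is $\varepsilon_n=\delta_n^s$. Any fixed $\delta$ satisfies (3) and (4) for large $n$, so $\varepsilon_n\to0$.

Throughout, $n$ is large. Constants may depend on $s,L,K,\nu,a,\varrho_0$ and the law of $A$, but never on $f$ or $n$.

### 2.3. COMMENTS ON THE ASSUMPTIONS

Condition (H1) is a quantitative form of the smoothness and boundedness conditions used in [2]. Condition (H3) follows from (W3) there after a change of units, and requires no continuity. Conditions (H2), (H4) and (H5) are additional, and are not needed for (1). Condition (H4) covers Gaussian, Laplace and logistic scores. The estimator uses neither $\varrho$ nor the law of $A$.

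Three points explain our reading of [2]. The last term of (1) is printed there without the factor $n$, but (W6) and the end of the proof of Lemma 3 there show that it is intended. The proof uses (W2) as a bound of order $J^{-v}$ on the truncation error. It also needs a bounded inverse for the local moment matrix, which makes the local linear weights $O(1/k)$. Corollary 1 states these requirements explicitly.

## 3. RESULTS AND DISCUSSION

### 3.1. RESULTS

Define the observable quantity

$$\mathcal B_n=\inf\Big\{\Big\|\sum_iw_i(A_i-a)\Big\|+\sum_i|w_i|\big(\|A_i-a\|^2+r^2\big)+|w|_2\sqrt{\frac{\log n}r}+|w|_\infty\frac{\log n}r\Big\}.$$

The infimum is over $r\in(0,1]$ and weights with $\sum w_i=1$ supported on $\{i:\bar\omega_i=1\}$. It is infinite if this set is empty.

**Theorem 1.**

*(i) Under (H1), for every law of $A$ and every $\varrho$,*
$$\mathbb P\big(|\hat h(a,b)-h(a,b)|>C\mathcal B_n\big)\le Cn^{-3}.$$

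*(ii) Under (H2)–(H4),*
$$\mathbb P\big(|\hat h(a,b)-h(a,b)|>C\varepsilon_n\big)\le Cn^{-3}.$$
*In particular, $\hat h(a,b)-h(a,b)=O_{a.co.}(\varepsilon_n)$.*

*(iii) Under (H4) and (H5), there is $c>0$ such that every estimator $\tilde h$, even one that knows $\varrho$ and the law of $A$, satisfies*
$$\sup_{f\in\mathcal P_1}\mathbb P_f\big(|\tilde h-h(a,b)|\ge c\,\varepsilon_n\big)\ge\frac1{4\sqrt n}.$$
*Hence no rate $o(\varepsilon_n)$ holds almost completely, uniformly over $\mathcal P_1$.*

*Proof:* Since $f(a,b)\le L$ and $1-F(a,b)\ge1/L$,

$$|\hat h(a,b)-h(a,b)|\le L|\hat f-f(a,b)|+L^3|\hat S-(1-F(a,b))|.$$

Parts (i) and (ii) therefore follow from Theorem 2. When $F(a,b)=1/4$ we have $h(a,b)=\frac43f(a,b)$, so (iii) follows from Theorem 3. ∎

**Theorem 2.** *In each of the two runs, with probability at least $1-Cn^{-3}$, the error $|\hat\mu-\mu_0(a)|$ is at most $C\mathcal B_n$ under (H1), and at most $C\varepsilon_n$ under (H2)–(H4).*

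*Proof:* If the true density lies in $\mathcal C_0$, the error is at most the $\Delta$-diameter of $\mathcal C_0$. If it also lies in $\mathcal C_2$, the error is at most the $\Delta$-diameter of $\mathcal C_2$, because projection onto an interval containing $\mu_0(a)$ cannot increase the error. The theorem is thus a consequence of Lemmas 1 and 5 below. ∎

**Lemma 1.** *In each refinement, the true density, if present, is removed with probability at most $2n^{-3}$. The loss between two retained densities is at most $1/n$ plus the value of any plan. The $\Delta$-diameter of $\mathcal C_0$ is at most $C\mathcal B_n$.*

*Proof:* Condition on the covariates and indicators in the block and on all data outside it. The plan is then fixed. By the MAR assumption, the responses in the block are independent with densities $f(A_i,\cdot)$.

On $\mathcal N_a$ we have $|Y_r|\le\|K\|_\infty/r$ and $\mathbb E[Y_r^2\mid A]\le L\|K\|_\infty^2/r$. Bernstein's inequality gives $\mathbb P(|T-T(f)|\ge\mathrm{tol})\le2e^{-q}$, and summation proves the first claim. Any two retained densities are confused, which proves the second.

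For rational $(w,r)$ admissible in $\mathcal B_n$ and any $f\in\mathcal P_0$,

$$|T(f)-\mu_0(a)|\le L\Big\|\sum w_i(A_i-a)\Big\|+C\sum|w_i|(\|A_i-a\|^2+r^2).$$

Apply the second claim to the plan with the single contrast $(w,r,\lceil3\log n\rceil)$. Since $|w|_\infty\ge1/n$ and rational pairs are dense, the last claim follows. ∎

In Lemmas 2–5 we assume (H2)–(H4) and write $\delta=\delta_n$, $\varepsilon=\delta^s$. By (3), $\sqrt{\log n/n}\le\varepsilon\delta$.

Fix a projection $\bar\nu$ of $\nu$ onto finitely many $e_j$, with $\|\bar\nu-\nu\|\le1/(2L)$. For $\theta\in\Theta$ put

$$\beta=\langle\theta,\bar\nu\rangle\in[1/2,3/2],\qquad\bar\theta=\theta/\beta,\qquad \tau=|\bar\theta-\bar\theta^*|_\Gamma.$$

Let $\bar\Theta$ be the set of all $\bar\theta$. Its elements have norm at most $2L$.

Let $r_0=1/(100L)$, and let $\chi(x)$ be proportional to $(r_0^2-\|x-a\|^2)_+^2$, with $\mathbb E\chi(A)=1$. This is possible because every ball has positive probability under (H4). Write

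$$\mathbb E_\chi X=\mathbb E[\chi(A)X],\qquad\bar m=\mathbb E_\chi A,\qquad Z=A-\bar m.$$

Then $\mathbb E_\chi Z=0$, and $\|Z\|\le2r_0$ on the event $\mathcal A=\{\|A-a\|\le r_0\}$.

Put $t_f=\langle\bar\theta,a-\bar m\rangle$ and $G_r(t)=g_r(\beta(t-t_f))$. Thus $|t_f|\le1/50$, $\mu_0(a)=G_0(t_f)$, and $\mu_r(x)=G_r(\langle\bar\theta,x-\bar m\rangle)$ on $\mathcal N_a$. The *profiles* of $f$ along a direction $\vartheta\in\bar\Theta$ are

$$P_r(t)=\mathbb E_\chi G_r\big(t+\langle\bar\theta-\vartheta,Z\rangle\big),\qquad Q_r=K_r*P_r.$$

They are $(s,C)$-smooth, and the properties of $K$ give

$$|Q_r-P_0|\le Cr^s,\qquad|Q_r'-P_0'|\le Cr^{s-1}.\tag{5}$$

**Lemma 2.**

*(a) $\mathbb E_\chi|\langle u,Z\rangle|^s\le C|u|_\Gamma^s$ for all $u$, and $|\bar m-m|_H\le C$.*

*(b) Let $\vartheta\in\bar\Theta$, $|z|_H\le1$, $0<r\le1$ and $|t|\le1/2$. There are functions $W_1,W_2$ with $\mathbb E[\bar\omega W_j(A)^2]\le C/r$ such that, for all $f\in\mathcal P_1$,*
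$$\mathbb E[\bar\omega W_1(A)\mu_r(A)]=Q_r(t),\qquad\mathbb E[\bar\omega W_2(A)\mu_r(A)]=\langle\bar\theta-\vartheta,z\rangle Q_r'(t).$$

*(c) With probability at least $1-Cn^{-3}$, $\hat\tau\asymp\tau+(\log n/n)^{1/4}$ uniformly in $\theta,\theta^*\in\Theta$.*

*Proof:* (a) The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\langle u,A-m\rangle|^s\le C|u|_\Gamma^s$. As $\chi$ is bounded, also $|\langle u,\bar m-m\rangle|\le C|u|_\Gamma$. Both assertions follow.

(b) Define

$$S_z=-\chi(A)\sum_j\frac{z_j}{\sqrt{\lambda_j}}\frac{p_j'}{p_j}(\xi_j)-\partial_z\chi(A).$$

The summands are independent and centred, so $\mathbb ES_z^2\le C|z|_H^2$. Also $S_z$ vanishes off $\mathcal A$. For a $C^1$ function $\Phi$ with bounded gradient, integration by parts in each score gives

$$\mathbb E[S_z\Phi(A)]=\mathbb E_\chi\,\partial_z\Phi(A).\tag{6}$$

This holds first for finitely supported $z$, and then by continuity whenever $|z|_H<\infty$.

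For $|y|\le3/4$ put $X_y=A+(y-\langle\vartheta,Z\rangle)\bar\nu$. On $\mathcal A$ we have $|\langle\vartheta,Z\rangle|\le1/25$, so $X_y\in\mathcal N_a$. For any measurable $\Phi$,

$$\int_{|y|\le3/4}\mathbb E[\mathbf 1_{\mathcal A}\Phi^2(X_y)]\,dy\le\int_{|y|\le4/5}\mathbb E[(\mathbf 1_{\mathcal N_a}\Phi^2)(A+y\bar\nu)]\,dy\le C\,\mathbb E[\bar\omega\Phi^2(A)].$$

The last step uses (H3). It also uses that the shift changes only finitely many scores, whose densities are continuous and positive, so that its density ratio is bounded on $\mathcal N_a$.

Let $S$ be $\chi(A)$ or $S_z$. By the Cauchy–Schwarz inequality, the functional

$$\Phi\mapsto\int K_r(t-y)\,\mathbb E[S\,\Phi(X_y)]\,dy$$

is bounded by $Cr^{-1/2}(\mathbb E[\bar\omega\Phi^2(A)])^{1/2}$. Let $W_1$ and $W_2$ be its Riesz representers for the two choices of $S$. Since $\mu_r(X_y)=G_r(y+\langle\bar\theta-\vartheta,Z\rangle)$ on $\mathcal A$, the identities follow from (6).

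(c) Let $\mathrm{var}(u)=\min_c\mathbb E[\bar\omega(\langle u,A-a\rangle-c)^2]$. Clearly $\mathrm{var}(u)\le|u|_\Gamma^2$. Apply (6) with $z=\Gamma u/|u|_\Gamma$ and $\Phi(x)=\langle u,x-a\rangle-c$. With the Cauchy–Schwarz inequality and (H3), this gives $|u|_\Gamma^2\le C\,\mathrm{var}(u)$.

The variables $\bar\omega$, $\bar\omega(A-a)$ and $\bar\omega(A-a)^{\otimes2}$ are bounded and Hilbert-valued. By the bounded differences inequality, their sample means are within $C\sqrt{\log n/n}$ of their expectations with probability at least $1-Cn^{-3}$. On this event,

$$|\mathrm{var}_n(u)-\mathrm{var}(u)|\le C\|u\|^2\sqrt{\log n/n}\quad\text{for all }u.$$

It remains to check that $\min_{|t|\le3}|\theta-t\theta^*|_\Gamma\asymp\tau$. The choice $t=\beta/\beta^*$ gives the upper bound. For the lower bound, any $u=\theta-t\theta^*$ satisfies $\beta(\bar\theta-\bar\theta^*)=u-\langle u,\bar\nu\rangle\bar\theta^*$, and $|\langle u,\bar\nu\rangle|\le|\bar\nu|_H|u|_\Gamma$. ∎

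**Lemma 3.** *Let $\mathcal T$ be a fixed finite family of triples $(\vartheta,z,q)$ with $\vartheta\in\bar\Theta$, $|z|_H\le1$, $q\ge\log n$ and $\sum e^{-q}\le1$. Let $I$ be $I_1$ or $I_2$. With probability at least $1-Cn^{-3}$, there is a plan on $I$ with the following property. If it confuses $f,f^*\in\mathcal P_1$, and $(\vartheta,z,q)\in\mathcal T$ satisfies $|\langle\bar\theta-\vartheta,z\rangle|\le1/n$, then the profiles along $\vartheta$ obey*

$$|Q_r(t)-Q_r^*(t)|+|\langle\bar\theta-\bar\theta^*,z\rangle\,(Q_r^*)'(t)|\le\frac Cr\sqrt{\frac qn}\tag{7}$$

*for all $|t|\le1/2$ and all dyadic $r\in[\delta,1]$.*

*Proof:* For each triple, each dyadic $r$ and each $t$ in a grid of mesh $1/n$, take both functions $W$ of Lemma 2(b). This gives at most $n^2$ functions per triple. Put

$$M=\sqrt{n/q},\qquad W^\circ=\bar\omega W(A)\mathbf 1\{|W(A)|\le M\},\qquad\sigma=r^{-1}\sqrt{q/n}.$$

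Use the contrast with weights $W_i^\circ/|I|$, bandwidth $r$ and level $\lceil6q\rceil$. Rounding the weights towards zero to rationals, by at most $n^{-2}$, changes $T(f)$ by $O(1/n)$ and does not increase the tolerance. These contrasts form a plan, since $\sum n^2e^{-6q}\le n^{-3}$. There are three errors to bound.

*Truncation.* It changes $\mathbb E[\bar\omega W\mu_r]$ by at most $C\,\mathbb E[\bar\omega W^2]/M\le C\sigma$.

*Tolerance.* By Bernstein's inequality, $\sum_i(W_i^\circ)^2\le C(n/r+M^2q)\le Cn/r$ with probability at least $1-e^{-6q}$. Then $\mathrm{tol}\le C\sigma$.

*Fluctuation of the design.* Let $\mathcal E$ be the supremum over $\mathcal P_1$ of the absolute difference between the sample mean and the expectation of $W^\circ\mu_r(A)$. On $[-L,L]$,

$$g_r(t)=g_r(-L)+g_r'(-L)(t+L)_++\int_{-L}^Lg_r''(c)(t-c)_+\,dc,$$

and $1=(t+L+1)_+-(t+L)_+$. So $\mu_r$ is a signed mixture, of bounded total mass, of functions $(\langle\theta,x-a\rangle-c)_+$ with $|c|\le L+1$. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction [13] give

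$$\mathbb E\mathcal E\le\frac Cn\,\mathbb E\sup_{\theta,c}\Big|\sum_i\epsilon_i|W_i^\circ|(\langle\theta,A_i-a\rangle-c)\Big|\le\frac C{\sqrt{nr}}.$$

The functions $W^\circ\mu_r$ are bounded by $CM$ and have variance at most $C/r$. Talagrand's inequality [13] therefore gives, with probability at least $1-e^{-6q}$,

$$\mathcal E\le2\,\mathbb E\mathcal E+C\sqrt{q/(nr)}+CMq/n\le C\sigma.$$

The exceptional probabilities sum to at most $2n^{-3}$. Outside the exceptional events, confused pairs satisfy

$$|Q_r-Q_r^*|+|\langle\bar\theta-\vartheta,z\rangle Q_r'-\langle\bar\theta^*-\vartheta,z\rangle(Q_r^*)'|\le C\sigma$$

on the grid, and hence on $[-1/2,1/2]$ by Lipschitz continuity. The derivatives are bounded and $|\langle\bar\theta-\vartheta,z\rangle|\le1/n$, so (7) follows. ∎

If $|z|_H\le1$, then $\langle\cdot,z\rangle$ is bounded on $\bar\Theta$. So every $E\subset\bar\Theta$ contains at most $Cn$ elements $\vartheta$ such that each $\bar\theta\in E$ satisfies $|\langle\bar\theta-\vartheta,z\rangle|\le1/n$ for one of them. We call these the *$z$-representatives* of $E$.

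The next lemma says that every index surviving the first half of the sample is good enough to smooth along. It need not be close to the true index.

**Lemma 4.** *On an event determined by $I_1$, of probability at least $1-Cn^{-3}$, the following holds. For all $f,f^*\in\mathcal C_1$, the profile of $f$ along $\vartheta=\bar\theta^*$ satisfies*

$$|P_0(t_f)-\mu_0(a)|\le C\varepsilon.\tag{8}$$

*Proof:* *Step 1: a plan.* A volume comparison in the coordinates with $\lambda_j>\eta^2$ covers the unit ball by at most

$$\prod_{\lambda_j>\eta^2}3\sqrt{\lambda_j}/\eta\le e^{2D(\eta)}$$

balls of $|\cdot|_\Gamma$-radius $\sqrt2\eta$. By concavity, $D(\eta)\le(\eta'/\eta)^2D(\eta')$ for $\eta\le\eta'$. Hence, for each dyadic $\eta\in[1/n,\delta]$, we can partition $\bar\Theta$ into at most $e^{CD(\eta)}$ cells of $|\cdot|_\Gamma$-diameter at most $\eta/8$.

For each ordered pair of distinct cells $E,E^*$, choose $u\in E-E^*$ and put $z=\Gamma u/|u|_\Gamma$, so that $|z|_H=1$. Let $\mathcal T$ consist of all the triples $(\vartheta,z,q_\eta)$, where $\vartheta$ is a $z$-representative of $E$ and $q_\eta=C(D(\eta)+\log n)$. Lemma 3 applies if this constant is large enough. By (3),

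$$q_\eta\le C(\delta/\eta)^2n\delta^{2s+2}.$$

*Step 2: confused pairs satisfy $\Lambda_f(\tau)\le C\varepsilon$.* If $\tau\le2/n$, use (2). Otherwise let $\eta$ be the largest dyadic number not exceeding $\min(\tau,\delta)$. Then $\bar\theta$ and $\bar\theta^*$ lie in distinct cells, and the corresponding $u$ satisfies $|\bar\theta-\bar\theta^*-u|_\Gamma\le\tau/4$. Thus

$$\langle\bar\theta-\bar\theta^*,z\rangle\ge|u|_\Gamma-\tau/4\ge\tau/2.$$

Take profiles along the representative $\vartheta$ of $\bar\theta$. With $r=\delta$, (7) gives $|Q_\delta-Q_\delta^*|+\tau|(Q_\delta^*)'|\le C\varepsilon\delta/\eta$. By (5),

$$|P_0(t)-P_0(t')|\le C\varepsilon\,\frac\delta\eta\Big(1+\frac{|t-t'|}\tau\Big),\qquad|t|,|t'|\le\tfrac12.\tag{9}$$

Put $\Omega=\varepsilon(\delta/\eta)^2$ and let $|t|\le1/3$. By (9), $P_0$ oscillates by at most $C\Omega$ on $[t-\delta,t+\delta]$. So does its Taylor polynomial at $t$, because $\delta^s\le\Omega$. Equivalence of norms on polynomials gives $|P_0^{(j)}(t)|\le C\Omega\delta^{-j}$ for $1\le j\le s_0$.

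Since $|\bar\theta-\vartheta|_\Gamma\le\delta$, Taylor's formula and Lemma 2(a) give

$$|P_0^{(j)}(t)-G_0^{(j)}(t)|\le C\sum_{j<i\le s_0}\delta^{i-j}|G_0^{(i)}(t)|+C\delta^{s-j},\qquad0\le j\le s_0.$$

Downward induction on $j$ yields

$$|G_0^{(j)}(t)|\le C\Omega\delta^{-j}\quad(1\le j\le s_0),\qquad|P_0(t)-G_0(t)|\le C\Omega.\tag{10}$$

If $\tau\ge\delta$, then $\eta=\delta$, and (9) and (10) give, for $|t|\le1/4$,

$$|G_0(t_f+t)-G_0(t_f)|\le C\varepsilon(1+|t|/\tau).$$

If $\tau<\delta$, then $\Omega\le4\varepsilon(\delta/\tau)^2$, and (10) gives

$$|G_0(t_f+t)-G_0(t_f)-G_0'(t_f)t|\le C\Omega\sum_{j=2}^{s_0}|t/\delta|^j+C|t|^s\le C\varepsilon(1+|t/\tau|^s).$$

Since $g_0(y)=G_0(t_f+y/\beta)$, we obtain $\Lambda_f(\tau)\le C\varepsilon$ in both cases.

*Step 3: conclusion.* By Lemma 2(c) and (2), the plan has value at most $C(\varepsilon+\sqrt{\log n/n})\le C\varepsilon$ for the loss $\mathcal L$. By Lemma 1, all pairs in $\mathcal C_1$ satisfy $\Lambda_f(\hat\tau)\le C\varepsilon$, and therefore $\Lambda_f(\tau)\le C\varepsilon$.

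Along $\vartheta=\bar\theta^*$ we have $P_0(t_f)=\mathbb E_\chi g_0(\zeta)$, where $\zeta=\beta\langle\bar\theta-\bar\theta^*,Z\rangle$. Here $\mathbb E_\chi\zeta=0$, and $|\zeta|\le12Lr_0<1/8$ on $\mathcal A$. The case $\tau=0$ is trivial. Otherwise, by Lemma 2(a),

$$|P_0(t_f)-g_0(0)|\le\Lambda_f(\tau)\,\mathbb E_\chi(1+|\zeta/\tau|^s)\le C\varepsilon.\qquad∎$$

**Lemma 5.** *With probability at least $1-Cn^{-3}$, the $\Delta$-diameter of $\mathcal C_2$ is at most $C\varepsilon$.*

*Proof:* Condition on the data in $I_1$, on the event of Lemma 4. For each dyadic $r\in[\delta,1]$, Lemma 2(a) provides $z_r$ with

$$\|a-\bar m-z_r\|\le\varepsilon/r^{s-1},\qquad|z_r|_H\le R(\varepsilon/r^{s-1})+C.$$

By (3) and (4),

$$(1+|z_r|_H)\,r^{-1}\sqrt{\log n/n}\le C\varepsilon.\tag{11}$$

Apply Lemma 3 on $I_2$ to the triples $(\vartheta,z,3\log n)$, where $z=z_r/(1+|z_r|_H)$ and $\vartheta$ is a $z$-representative of $\{\bar\theta:f\in\mathcal C_1\}$. There are $O(n\log n)$ such triples.

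Let the resulting plan confuse $f,f^*\in\mathcal C_1$, and put $d=t_f-t_{f^*}$. Let $r$ be the smallest dyadic number in $[\delta,1]$ with $|d|r^{s-1}\ge8L\varepsilon$, or $r=1$ if there is none. Take profiles along the representative of $\bar\theta$ for this $r$. We claim that

$$|P_0^*(t_f)-P_0^*(t_{f^*})|\le C\varepsilon.\tag{12}$$

If $|d|<8L\varepsilon$, this follows from Lipschitz continuity. Otherwise

$$|\langle\bar\theta-\bar\theta^*,z_r\rangle-d|\le4L\varepsilon/r^{s-1}\le|d|/2,$$

so (7) and (11) give $|d|\,|(Q_r^*)'|\le C\varepsilon$ on $[-1/2,1/2]$. If $r=\delta$, the first bound in (5) proves (12). If $r>\delta$, minimality gives $|d|r^{s-1}\le C\varepsilon$. The second bound in (5) then gives $|d|\,|(P_0^*)'|\le C\varepsilon$ on the same interval, which again proves (12).

Finally, (7) with bandwidth $\delta$ and (5) give $|P_0(t_f)-P_0^*(t_f)|\le C\varepsilon$. Combining this with (12), and with (8) for both densities, we obtain $\Delta(f,f^*)\le C\varepsilon$. Lemma 1 completes the proof. ∎

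We turn to the lower bound.

**Theorem 3.** *Under (H4) and (H5), there is $c>0$ such that every estimator $\tilde f$ satisfies*
$$\sup_{f\in\mathcal P_1,\ F(a,b)=1/4}\mathbb P_f\big(|\tilde f-f(a,b)|\ge c\,\varepsilon_n\big)\ge\frac1{4\sqrt n}.$$

*Proof:* We may reveal the missing responses, after which the indicators carry no information about $f$. We use two facts from [14, Theorem 2.2]. In a test between two laws, the larger error probability is at least $\frac14e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence. It is at least $1/4$ if $\chi^2\le1/2$.

Let $f_0=\frac14\mathbf 1_{[b-1,b+3]}$. Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(0)=1$ and integral zero on each half-line. For $0<r\le1$ consider

$$f_V(x,y)=f_0(y)+\kappa r^s\psi\big(V(x)/r\big)\,\phi\big((y-b)/r\big).\tag{13}$$

Here $\psi$ and each of its derivatives are bounded, and $V$ is affine with gradient $w$ satisfying $\|w-\nu\|\le1/5$. For a small constant $\kappa$, this density belongs to $\mathcal P_1$, with index $w/\langle w,\nu\rangle$. It is at least $1/8$ on its support and has $F(x,b)=1/4$.

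The number $\delta=\delta_n/2$ violates (3) or (4). If it violates (4), apply Lemma 6. If it violates (3), then $D(\delta)\asymp\delta^{-2/\alpha}$ implies $\delta\le Cn^{-1/(2s+2+2/\alpha)}$, and we apply Lemma 7. ∎

**Lemma 6.** *If $\delta$ violates (4), there are two members of $\mathcal P_1$ with $F(a,b)=1/4$ whose values at $(a,b)$ differ by $\kappa^2\delta^s$ and whose sample laws satisfy $\mathrm{KL}\le\frac12\log n$.*

*Proof:* For some $r\in[\delta,1]$ we have $R(c_0)>R_0$, where

$$c_0=\delta^s/r^{s-1}\le r,\qquad R_0=\delta^sr\sqrt{n/\log n}.$$

So $a-m$ lies outside the closed convex set $\{z+x:|z|_H\le R_0,\ \|x\|\le c_0\}$. Separation and rescaling give $u$ with

$$R_0|u|_\Gamma+c_0\|u\|\le\langle u,a-m\rangle=\kappa c_0.$$

Take $\psi$ supported in $[-2,2]$ with $\psi(t)=t$ on $[-1,1]$. Use (13) with

$$V_0(x)=\langle\nu,x-a\rangle,\qquad V_1(x)=V_0(x)+\langle u,x-m\rangle,$$

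and replace both densities by $f_0$ for $x\notin\mathcal N_a$. Their values at $(a,b)$ differ by $\kappa^2r^{s-1}c_0=\kappa^2\delta^s$.

Fix $j$ with $\langle\nu,e_j\rangle\ne0$. Since $\|u\|\le\kappa$, the coefficient of $\xi_j$ in each $V_i(A)$ is bounded away from zero for small $\kappa$. Also $p_j\le\sqrt{\mathcal I}$, and $\xi_j$ is bounded when $A\in\mathcal N_a$. Conditioning on the other scores gives

$$\mathbb E\big[\mathbf 1\{A\in\mathcal N_a,\ |V_i(A)|\le2r\}\,\langle u,A-m\rangle^2\big]\le Cr|u|_\Gamma^2,\qquad i=0,1.$$

The divergence for one observation is at most eight times the squared $L^2$ distance between the densities. Hence

$$\mathrm{KL}\le Cn\kappa^2r^{2s}|u|_\Gamma^2\le Cn\kappa^4r^{2s}c_0^2/R_0^2=C\kappa^4\log n.$$

It remains to choose $\kappa$ small. ∎

**Lemma 7.** *Let $r=n^{-1/(2s+2+2/\alpha)}$. There is a mixture of sample laws with densities (13), all satisfying $f(a,b)=1/4+\kappa r^s$, whose $\chi^2$ divergence from the sample law under $f_0$ is at most $1/2$.*

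*Proof:* We first recall an inequality of Zhang [15]:

$$|\mathbb Ee^{it\xi_j}|\le(1+t^2/\mathcal I)^{-1/2}.\tag{14}$$

To see it, write the left side as $\rho=\mathbb E\cos(t\xi_j-c)$. Integration by parts gives $t^2\rho^2\le\mathcal I\,\mathbb E\sin^2(t\xi_j-c)\le\mathcal I(1-\rho^2)$.

Let $\psi$ be the characteristic function of the uniform law on $\{1\le|y|\le2\}$. Fix $w_0\in\mathrm{span}(e_1,\dots,e_{N_0})$ within $1/10$ of $\nu$, with its first two coordinates nonzero. For a small constant $c_1$, let $N=\lfloor c_1r^{-2/\alpha}\rfloor$. With independent random signs $\epsilon_j$, put

$$w_\epsilon=w_0+\frac1{10\sqrt N}\sum_{N_0<j\le N}\epsilon_je_j,\qquad V_\epsilon(x)=\langle w_\epsilon,x-a\rangle.$$

If $\epsilon'$ is an independent copy of $\epsilon$, then

$$1+\chi^2=\mathbb E\big(1+4\kappa^2r^{2s+1}\|\phi\|_2^2M_{\epsilon\epsilon'}\big)^n,\qquad M_{\epsilon\epsilon'}=\mathbb E_A\big[\psi(V_\epsilon(A)/r)\,\psi(V_{\epsilon'}(A)/r)\big].$$

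By (14),

$$|M_{\epsilon\epsilon'}|\le\iint_{1\le|y|,|y'|\le2}\ \prod_j\Big(1+\frac{\lambda_j(yw_{\epsilon,j}-y'w_{\epsilon',j})^2}{\mathcal Ir^2}\Big)^{-1/2}dy\,dy'.$$

The product of the first two factors is at most $(1+c(y-y')^2/r^2)^{-1}$, whose integral is $O(r)$.

Let $\mathcal J=\{j:\epsilon_j\ne\epsilon_j'\}$, and let $\mathcal J^c$ be its complement in $(N_0,N]$. If $yy'>0$, then $|y\epsilon_j-y'\epsilon_j'|\ge2$ on $\mathcal J$. If $yy'<0$, the same holds on $\mathcal J^c$. By (H5), $j\lambda_j/(Nr^2)\ge c\,c_1^{-\alpha}$ for $j\le N$. For $c_1$ small enough, it follows that

$$|M_{\epsilon\epsilon'}|\le Cr(\Pi_{\mathcal J}+\Pi_{\mathcal J^c}),\qquad\Pi_{\mathcal J}=\prod_{j\in\mathcal J}(1+8/j)^{-1/2}.$$

For integers $l\ge1$ and $j\ge8l$ we have $(1+8/j)^{-l/2}\le1-2l/j$. Therefore

$$\mathbb E\,\Pi_{\mathcal J}^l\le\prod_{\max(N_0,8l)<j\le N}(1-l/j)\le(Cl/N)^l.$$

The variables $\Pi_{\mathcal J}$ and $\Pi_{\mathcal J^c}$ have the same law, and $nr^{2s+2}=r^{-2/\alpha}\le CN$. By the Cauchy–Schwarz inequality, for small $\kappa$,

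$$1+\chi^2\le\mathbb E\exp(C\kappa^2N\Pi_{\mathcal J})\le1+\sum_{l\ge1}\frac{(C\kappa^2l)^l}{l!}\le\frac32.\qquad∎$$

The first corollary recovers (1). The second makes $\varepsilon_n$ explicit.

**Corollary 1.** *Assume (H1), and let $\varphi_a$ be positive and invertible near zero. Let $k/n\to0$, $\ell\le n$ and $n\log n/(k\ell)\to0$. Suppose that the local linear weights $W_i$ of [2] satisfy $\max_i|W_i|=O_{a.co.}(1/k)$. Suppose also that the part of $A_i-a$ beyond the first $J$ basis functions has norm $O_{a.co.}(J^{-v})$, uniformly over the $k$ neighbours. Then*

$$\hat h(a,b)-h(a,b)=O_{a.co.}\Big(J^{-v}+(\ell/n)^2+\varphi_a^{-1}(2k/n)^2+\sqrt{n\log n/(k\ell)}\Big).$$

*Under (W1) of [2], $2k/n$ may be replaced by $k/n$.*

*Proof:* The local linear weights sum to one and annihilate the first $J$ coordinates of $A_i-a$. By Chernoff's bound, the $k$ neighbours lie within $\varphi_a^{-1}(2k/n)$ of $a$, except with probability $e^{-k/4}$. This is summable because $k/\log n\to\infty$. Now take $w=W$ and $r=\ell/n$ in $\mathcal B_n$. Iterating (W1) gives $\varphi_a^{-1}(2k/n)\le C\varphi_a^{-1}(k/n)$. ∎

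**Corollary 2.** *Assume (H4), (H5) and $\sum_{j>N}\langle a-m,e_j\rangle^2\asymp N^{-2\gamma}$ for some $\gamma>0$. Then*

$$\varepsilon_n\asymp\Big(\frac{\log n}n\Big)^{\gamma/\alpha}+\Big(\frac{\log n}n\Big)^{s/(2s+\alpha/\gamma)}+n^{-s/(2s+2+2/\alpha)}.\tag{15}$$

*Proof:* Since $D(\delta)\asymp\delta^{-2/\alpha}$, condition (3) gives the last term.

Suppose $\gamma<\alpha/2$. Truncating $a-m$ at $N\asymp c^{-1/\gamma}$ gives $R(c)\le Cc^{1-\alpha/(2\gamma)}$. Conversely, for small $c$, choose $N\asymp c^{-1/\gamma}$ so that the tail of $a-m$ has norm at least $2c$. Any admissible $z$ then has $|z|_H\ge c/\sqrt{\lambda_N}$. Thus $R(c)\asymp c^{1-\alpha/(2\gamma)}$. Up to constants, (4) now compares two powers of $r$. Its endpoints $r=1$ and $r=\delta$ give the first two terms.

If $\gamma\ge\alpha/2$, use the upper bound on $R$ with an exponent just below $\alpha/2$. Then (3) implies (4) for large $n$, and the last term dominates (15). ∎

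### 3.2. DISCUSSION AND COMMENTS

*Comparison with the kNN bound.* The estimator does not depend on $(J,k,\ell)$, so Corollary 1 holds for every admissible choice of them. Under (H4), $\varphi_a(t)=O(t^N)$ for every $N$, so (1) is slower than any power of $n$. In the single-index model, (15) is polynomial.

*The three terms.* The first term of (15) is the cost of estimating $\langle\theta,a\rangle$ when the link has slope of order one. It is of the kind found for the functional linear model by Cai and Hall [16]. The second comes from links with a small, narrow feature, which carry less information about $\langle\theta,a\rangle$. The third is the cost of finding such a feature among all directions. With a known index, bivariate smoothing gives the rate $(\log n/n)^{s/(2s+2)}$. Under (H4) and (H5), Lemma 7 shows that an unknown index loses a power of $n$ at every curve.

*Origin of the tools.* Choosing weights to minimize a worst-case error goes back to Sacks and Ylvisaker [17], and Theorem 1(i) is an application of their idea. Our refinement step follows the polyhedral estimates of Juditsky and Nemirovski [18]. Comparing optimized weights with Riesz representers is as in Hirshberg and Wager [19]. Identity (6) underlies average derivative estimation [20] and is used for Gaussian curves in [10]. Lemma 7 uses the classical $\chi^2$ method for mixtures. The new part is the two-stage argument and the matching rates of Theorem 1(ii)–(iii).

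*Limitations.* The estimator requires $s$, $L$ and the normalizing vector $\nu$. We do not claim that it can be computed efficiently. The rate $\varepsilon_n$ needs (H2)–(H4), and its optimality is proved only under (H5).

## 4. THE EXAMPLE OF BROWNIAN CURVES

Let $A$ be Brownian motion in $L^2[0,1]$, so that (H4) and (H5) hold with $\alpha=2$. Take $s=2$, the smoothness used in [2], and assume (H3). Anderson's inequality and the Brownian small ball estimate give $\varphi_a(t)\le\varphi_0(t)\le e^{-c/t^2}$ for small $t$. So (1) is at least of order $1/\log n$, for every $a$ and every choice of $(J,k,\ell)$. Table 1 lists the rates given by Corollary 2.

**Table 1. Minimax almost complete rates over $\mathcal P_1$ for Brownian covariates and $s=2$.**

| Regularity of $a$ | Rate $\varepsilon_n$ |
|---|---|
| $0<\gamma\le1/2$ | $(\log n/n)^{\gamma/2}$ |
| $1/2\le\gamma\le2/3$ | $(\log n/n)^{\gamma/(2\gamma+1)}$ |
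| $\gamma>2/3$ | $n^{-2/7}$ |

By the strong law of large numbers for the squared scores, almost every Brownian path has $\gamma=1/2$. The rate at such a path is $(\log n/n)^{1/4}$. If $a$ is absolutely continuous with $a(0)=0$ and $a'\in L^2$, then $R$ is bounded and the rate is $n^{-2/7}$.

## 5. CONCLUSIONS

One estimator of the conditional hazard with MAR responses keeps the kNN local linear guarantee and attains the rate $\varepsilon_n$ under an unknown single-index structure. For independent regular scores, polynomially decreasing eigenvalues and a response probability bounded below near the target, this rate is minimax at every curve. Adaptation to unknown smoothness and efficient computation are not settled here.
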